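# Random signs show that the Swendsen-Wang process can mix slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Swendsen-Wang process is a Markov chain used to sample configurations of the $Q$-state Potts model. Gore and Jerrum showed that on the complete graph with $n$ vertices, for fixed $Q\ge3$ and at the critical coupling, it needs expected time $\exp(\Omega(\sqrt n))$ to pass from the disordered phase to the ordered one. We give a short, elementary proof that requires no estimate on the sizes of the components of a random graph. It uses instead the fact that adding an edge lowers the number of components by at most one. The same argument yields the stronger bound $\exp(\Omega(n))$, first obtained by Gheissari, Lubetzky and Peres.

## 1 Introduction

A configuration of the Potts model gives one of $Q$ spins to each vertex of a graph. The Swendsen-Wang process [9] samples configurations by repeatedly breaking the spin classes into random clusters and giving each cluster a fresh spin. Since one step can alter most of the spins, one might hope that the process always reaches equilibrium quickly.

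Gore and Jerrum [6, Proposition 7] showed that it does not. Their example is the complete graph $K_n$, with $Q\ge3$ and the critical coupling constant. If the spin classes start with nearly equal sizes, they keep nearly equal sizes for an expected $\exp(\Omega(\sqrt n))$ steps. The proof explores a cluster vertex by vertex, dominates the exploration by a sum of binomial variables, and uses a Chernoff bound to exclude clusters larger than $\sqrt n$. Hoeffding's inequality then controls the assignment of spins.

Galanis, Štefankovič and Vigoda [4] extended this approach to a window of couplings around the critical one, and Blanca and Sinclair [2] to the random cluster model. Gheissari, Lubetzky and Peres [5] improved the bound on the mixing time to $\exp(\Omega(n))$ throughout the window, by adding a large deviation estimate for the number of vertices in large clusters. Each of these arguments first controls the clusters and then assigns the spins.

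Here we average over the clusters at the outset. If each cluster receives a random sign, the probability of any given pattern of signs is at most an explicit product over pairs of vertices. This shows in a few lines that the signs are balanced, and balance for $Q$ spins follows by symmetry. The outcome (Proposition 4) is the theorem of Gore and Jerrum, for every $Q\ge3$ and every starting configuration they allow, with $\exp(\Omega(n))$ in place of $\exp(\Omega(\sqrt n))$. The proof also covers the part of the window above the critical coupling. We do not treat the part below it.

The contribution is the proof, since the bound is known from [5]. The trapping set, and the function $f$ and two special types of Section 3, come from [6]. Bounding the number of components by means of the number of edges is a standard device, which Bencs, Borbényi and Csikvári [1, Lemma 2.1] use to bound the random cluster partition function by a product. Random colourings of components were exploited on the complete graph by Bollobás, Grimmett and Janson [3], and define Häggström's "divide and colour" model [7]. The symmetry step is the familiar one behind Lévy's inequalities.

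## 2 The Potts model

Fix an integer $Q\ge3$ and write $[n]=\{1,\dots,n\}$. A *configuration* on $K_n$ is a vector $\boldsymbol\sigma\in[Q]^n$, and a *spin class* is the set of vertices with a given spin. The Gibbs distribution with coupling constant $K$ is
$$\pi(\boldsymbol\sigma)\propto\exp(-Kd(\boldsymbol\sigma)),$$
where $d(\boldsymbol\sigma)$ counts the unordered pairs of vertices with different spins.

We take $K=c/n$, where $c$ is a constant satisfying
$$c_{\rm cr}\le c<Q,\qquad c_{\rm cr}=\frac{2(Q-1)\ln(Q-1)}{Q-2}.\tag{1}$$
The case considered in [6] is $c=c_{\rm cr}$. It satisfies (1), because $c_{\rm cr}/Q=y/\sinh y<1$ with $y=\ln(Q-1)$.

### 2.1 The Swendsen-Wang process

A transition has two stages.

1. Join each pair of vertices in the same spin class by an edge, independently, with probability $p=1-\mathrm e^{-K}\le c/n$.
2. Give each connected component of the resulting graph an independent uniform spin from $[Q]$, shared by all its vertices.

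On a spin class of size $\nu$, the first stage produces the random graph $\mathcal G_{\nu,p}$. The process is ergodic and has stationary distribution $\pi$ [9].

### 2.2 Mixing time

Let $\Delta(t)$ be the total variation distance between $\pi$ and the distribution at time $t$, maximised over starting configurations. The *mixing time* $\tau$ is the least $t$ with $\Delta(t)\le1/4$. As for any finite ergodic chain [8, Section 4.5],
$$\Delta(\ell\tau)\le2^{-\ell}\qquad(\ell=1,2,\dots).\tag{2}$$

## 3 The two phases

The *type* of a configuration is the vector $\boldsymbol a=(a_1,\dots,a_Q)$, where $a_i$ is the fraction of vertices with spin $i$. Put
$$\boldsymbol u=\Bigl(\frac1Q,\dots,\frac1Q\Bigr),\qquad
\boldsymbol v=\Bigl(\frac1{Q(Q-1)},\dots,\frac1{Q(Q-1)},\frac{Q-1}Q\Bigr).$$
As in [6], the disordered phase $\Sigma_=(\varepsilon)$ consists of the configurations whose type is within Euclidean distance $\varepsilon$ of $\boldsymbol u$. The ordered phase $\Sigma_{\ne}(\varepsilon)$ consists of those whose type is within distance $\varepsilon$ of some permutation of $\boldsymbol v$. We fix $\varepsilon$ so that
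$$0<\varepsilon<\frac1{2Q}\qquad\text{and}\qquad\delta:=1-c\Bigl(\frac1Q+\varepsilon\Bigr)>0.\tag{3}$$
Every sufficiently small positive $\varepsilon$ qualifies, since $c<Q$. The two phases are disjoint, since $\|\boldsymbol v-\boldsymbol u\|\ge(Q-2)/Q>2\varepsilon$. From now on, constants depend only on $Q$, $c$ and $\varepsilon$, and $n$ is sufficiently large.

The bound on the passage time between the phases uses nothing further from this section. To deduce slow mixing, we also need to know that $\Sigma_=(\varepsilon)$ does not carry almost all the equilibrium probability. Much more is known (see [5, Corollary 2.2]), but a comparison of $\boldsymbol u$ with $\boldsymbol v$ suffices, and spares us the search for the most probable types.

**Proposition 1** *Assume (1) and (3). There is a constant $C$ such that $\pi(\Sigma_=(\varepsilon))\le C\,\pi(\Sigma_{\ne}(\varepsilon))$. In particular, $\pi(\Sigma_=(\varepsilon))\le1-\eta$, where $\eta=1/(1+C)$.*

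**Proof** A configuration of type $\boldsymbol a$ has $d(\boldsymbol\sigma)=n^2(1-\|\boldsymbol a\|^2)/2$. So the probability of type $\boldsymbol a$ is proportional to the weight
$$\binom{n}{na_1,\dots,na_Q}\mathrm e^{cn\|\boldsymbol a\|^2/2}
=\Theta\bigl(n^{-(Q-1)/2}\,\mathrm e^{nf(\boldsymbol a)}\bigr),$$
where $f(\boldsymbol a)=\sum_i g(a_i)$ and $g(x)=cx^2/2-x\ln x$. This is Stirling's formula, and holds uniformly over types whose coordinates are bounded away from zero. Substitution gives
$$f(\boldsymbol v)-f(\boldsymbol u)=\frac{c\,(Q-2)^2}{2Q(Q-1)}-\frac{Q-2}{Q}\ln(Q-1)
=\frac{(Q-2)^2}{2Q(Q-1)}(c-c_{\rm cr})\ge0.$$
It is therefore enough to show that $\Sigma_=(\varepsilon)$ has total weight $O(\mathrm e^{nf(\boldsymbol u)})$ and that $\Sigma_{\ne}(\varepsilon)$ has total weight $\Omega(\mathrm e^{nf(\boldsymbol v)})$.

For $0<x\le Q^{-1}+\varepsilon$ we have $g''(x)=-(1-cx)/x\le-\delta$. Expand $f$ about $\boldsymbol u$. The linear term vanishes because $\sum_i(a_i-u_i)=0$, so types within $\varepsilon$ of $\boldsymbol u$ satisfy $f(\boldsymbol a)\le f(\boldsymbol u)-\delta\|\boldsymbol a-\boldsymbol u\|^2/2$. The first estimate follows, since a type is determined by $Q-1$ of its coordinates and hence
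$$\sum_{\boldsymbol a}\mathrm e^{-\delta n\|\boldsymbol a-\boldsymbol u\|^2/2}
\le\Bigl(\sum_{j\in\mathbb Z}\mathrm e^{-\delta(j-n/Q)^2/(2n)}\Bigr)^{Q-1}=O(n^{(Q-1)/2}).$$

For the second, note that $\Omega(n^{(Q-1)/2})$ types satisfy both $\|\boldsymbol a-\boldsymbol v\|\le n^{-1/2}$ and $\nabla f(\boldsymbol v)\cdot(\boldsymbol a-\boldsymbol v)\ge0$. By Taylor's theorem, each of them has $f(\boldsymbol a)\ge f(\boldsymbol v)-O(1/n)$. ∎

## 4 Dynamics

We first describe the idea. In the disordered phase, every spin class has a size $\nu$ with $p\nu<1$. Suppose its clusters received signs $\pm1$ instead of spins. The edges favour patterns of signs with a large sum $m$, but by a factor of at most $\mathrm e^{pm^2/2}$. On the other hand, such patterns make up a fraction at most $\mathrm e^{-m^2/(2\nu)}$ of all patterns. The second effect outweighs the first precisely when $p\nu<1$.

**Lemma 2** *Let $\nu\ge1$ and $0\le p\le1$. Give each component of $\mathcal G_{\nu,p}$ an independent uniform sign, shared by its vertices, and let $M$ be the sum of the signs of all $\nu$ vertices. Then, for every integer $m$,*
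$$\Pr(M=m)\le\exp\Bigl(-\frac{(1-p\nu)m^2}{2\nu}\Bigr).$$

**Proof** Fix $\boldsymbol s\in\{-1,1\}^\nu$ with sum $m$. A graph on $[\nu]$ with edge set $A$ has $k(A)\ge\nu-|A|$ components. Given $A$, the pattern $\boldsymbol s$ has probability $2^{-k(A)}$ if every edge of $A$ joins equal signs, and probability $0$ otherwise. In both cases,
$$\Pr(\boldsymbol s\mid A)\le2^{-\nu}\prod_{\{i,j\}\in A}(1+s_is_j).$$
Each pair belongs to $A$ independently with probability $p$. Averaging over $A$, and using $1+z\le\mathrm e^z$ and $\sum_{i<j}s_is_j=(m^2-\nu)/2$, we obtain
$$\Pr(\boldsymbol s)\le2^{-\nu}\prod_{i<j}(1+p\,s_is_j)\le2^{-\nu}\mathrm e^{pm^2/2}.$$
For any real $\theta$, the number of patterns with sum $m$ is at most $\mathrm e^{-\theta m}(2\cosh\theta)^\nu\le2^\nu\mathrm e^{-\theta m+\nu\theta^2/2}$. At $\theta=m/\nu$ this equals $2^\nu\mathrm e^{-m^2/(2\nu)}$. Multiplying the two bounds gives the lemma. ∎

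**Lemma 3** *Let $\nu\ge1$ and $0\le p\le1/\nu$. Give each component of $\mathcal G_{\nu,p}$ an independent uniform spin from $[Q]$. Fix distinct spins $\alpha$ and $\beta$, and let $D$ be the number of vertices with spin $\alpha$ minus the number with spin $\beta$. Then, for every $x>0$,*
$$\Pr(D\ge x)\le2\nu\exp\Bigl(-\frac{(1-p\nu)x^2}{2\nu}\Bigr).$$

**Proof** Give a component the sign $+1$ if its spin is $\alpha$, the sign $-1$ if its spin is $\beta$, and a fresh uniform sign otherwise. Given the graph, these signs are independent and uniform, so Lemma 2 applies to their sum $M$ over the vertices.

Given the graph and the spins, $M-D$ is the contribution of the fresh signs, and is symmetric about $0$. Hence $\Pr(M\ge x)\ge\frac12\Pr(D\ge x)$. Now sum Lemma 2 over the at most $\nu$ integers $m$ with $x\le m\le\nu$. ∎

**Proposition 4** *Let $Q\ge3$ be an integer, let $c$ and $\varepsilon$ satisfy (1) and (3), and consider the Swendsen-Wang process on $K_n$ with coupling constant $c/n$. Put*
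$$\rho=2Q^3n\exp\Bigl(-\frac{\delta\varepsilon^2n}{2Q^3}\Bigr).$$
*For all sufficiently large $n$, the following hold.*

(i) *From any configuration in $\Sigma_=(\varepsilon)$, the expected time to leave $\Sigma_=(\varepsilon)$ is at least $1/\rho=\exp(\Omega(n))$. The same bound therefore holds for the expected time to reach $\Sigma_{\ne}(\varepsilon)$.*

(ii) *The mixing time is $\exp(\Omega(n))$.*

**Proof** Consider one transition from a configuration in $\Sigma_=(\varepsilon)$, and put $x=\varepsilon n/Q^{3/2}$. By (3), the size $\nu$ of each spin class satisfies $1\le\nu\le n$ and $p\nu\le1-\delta$. Apply Lemma 3 to every spin class and every ordered pair of distinct spins. There are fewer than $Q^3$ choices, so all the differences $D$ are less than $x$, except with probability at most
$$Q^3\cdot2n\,\mathrm e^{-\delta x^2/(2n)}=\rho.$$

Suppose they are all less than $x$. Summing over the $Q$ old classes, we see that any two new classes differ in size by less than $Qx$. Each new size is then within $Qx$ of the average $n/Q$, so the new type is within $\sqrt Q\cdot Qx/n=\varepsilon$ of $\boldsymbol u$.

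Thus each step leaves $\Sigma_=(\varepsilon)$ with probability at most $\rho$, and $\rho<1$ for large $n$. The process stays in $\Sigma_=(\varepsilon)$ up to time $t$ with probability at least $(1-\rho)^t$. Summing over $t\ge0$ proves (i).

For (ii), start in $\Sigma_=(\varepsilon)$, which is non-empty for large $n$. Proposition 1 gives
$$\Delta(t)\ge(1-\rho)^t-\pi(\Sigma_=(\varepsilon))\ge\eta-\rho t.$$
Choose a constant integer $\ell$ with $2^{-\ell}\le\eta/2$ and take $t=\ell\tau$. By (2), $\tau\ge\eta/(2\ell\rho)=\exp(\Omega(n))$. ∎

Gore and Jerrum remark that passage in the opposite direction is also slow. For a start drawn from $\pi$ conditioned on $\Sigma_{\ne}(\varepsilon)$, this follows from the estimates above. In equilibrium, a given step enters $\Sigma_=(\varepsilon)$ with the same probability as it leaves, which is at most $\rho\,\pi(\Sigma_=(\varepsilon))$. The conditioned process therefore visits $\Sigma_=(\varepsilon)$ within $t$ steps with probability at most $t\rho\,\pi(\Sigma_=(\varepsilon))/\pi(\Sigma_{\ne}(\varepsilon))\le C\rho t$.
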